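\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\title{Sharp prior conditions for Bayesian testing of monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much mass a prior on non-monotone regression functions may place near the monotone ones before the Bayes factor for monotonicity can fail. Scott, Shively and Walker obtained almost-sure consistency when $\int (f')^2$ is bounded by $\lambda_n=O(n^{1/4-\delta})$ and a neighborhood of the monotone functions, of fixed width, has mass at most $\rho^n$. We show that for any $1\le\lambda_n=o(n^{5/3})$ it is enough for a neighborhood of width $c\lambda_n^{1/10}n^{-1/3}$ to have mass at most $\rho^{n^{1/3}}$, for some $c>0$ and $\rho<1$. One explicit monotone spline prior achieves this against every such alternative prior, for every design distribution and every bounded monotone function. Both orders are necessary: if the width or the exponent is reduced by a factor tending to zero, no monotone prior has this property. For consistency that is uniform over monotone functions of a given range, we also identify the critical value of $\rho$ in terms of a channel capacity.
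\end{abstract}

\section{Introduction}

Monotonicity is among the most common shape restrictions in regression, and the Bayes factor is the usual Bayesian device for deciding whether a restriction is warranted. Here the two hypotheses touch, since every monotone function is a limit of non-monotone ones. A prior on the alternative can therefore imitate a monotone truth. \citet{SSW} obtained consistency by requiring the alternative prior to give exponentially small mass to a fixed neighborhood of the null. This also makes the mass near every mildly non-monotone function exponentially small. How far the requirement can be relaxed is left open by their work.

This paper answers that question, drawing on two bodies of work. The first explains Bayes factors by comparing the masses that two priors place near the truth \citep{GLV,MRM}, and designs non-local priors to tilt the comparison \citep{JR}. The second concerns superefficiency: a nonparametric procedure can beat the minimax rate at every fixed function, though by no margin common to all functions \citep{BLZ,BH}.

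On the theoretical side, we give a necessary and sufficient condition on the three quantities that appear in the main theorem of \citet{SSW}: the size of the sieve, the width of the neighborhood, and its prior mass. On the methodological side, we construct a spline prior on monotone functions that works whenever this condition holds. It needs no knowledge of the alternative prior, the design distribution, the error variance, or the range of the true function.

To state the problem, let $y_i=f_0(x_i)+\sigma_0z_i$, where the $x_i$ are drawn from a distribution $Q$ on $(0,1)$, the $z_i$ are standard normal, and all are independent. Monotone will mean non-decreasing. Let $\mathcal F_1$ and $\mathcal F_2$ be the monotone and the non-monotone functions, and let $\pi_j$ be a proper prior for $(f,\sigma)$ with $f\in\mathcal F_j$. As in \citet{SSW}, priors may depend on $n$ and on $x=(x_1,\dots,x_n)$. We call a prior \emph{fixed} if it depends on neither. The Bayes factor is
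\[
B_{12}=\frac{I_{n1}}{I_{n2}},\qquad
I_{nj}=\int\prod_{i=1}^n\frac{N\{y_i\mid f(x_i),\sigma^2\}}{N\{y_i\mid f_0(x_i),\sigma_0^2\}}\;\pi_j(df,d\sigma).
\]
We identify a function with its vector of values at the design points, write $|\cdot|$ for the Euclidean norm, and put $\|f\|_n=n^{-1/2}|f|$. Define
\[
d_n(f)=\inf_{g\in\mathcal F_1}\|f-g\|_n,\qquad
S_n=\Big\{f\text{ absolutely continuous}:\int_0^1(f')^2\le\lambda_n\Big\}.
\]
Throughout, $\lambda_n\ge1$, $0<\eps_n\le1/4$ and $a_n>0$ are deterministic. The condition we study is that, almost surely for all large $n$,
\begin{equation}\label{C}
\pi_2\{f\notin S_n\ \text{ or }\ d_n(f)<\eps_n\}\le e^{-a_n}.
\end{equation}
The discrepancy $d_\psi$ used by \citet{SSW} is at most $\psi d_n^2$. Their hypotheses therefore imply (\ref{C}) with $\lambda_n=O(n^{1/4-\delta})$, $\eps_n$ constant, and $a_n$ proportional to $n$. We show that the right orders are $a_n\asymp n^{1/3}$ and $\eps_n\asymp\lambda_n^{1/10}n^{-1/3}$.

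The closest general results are those of \citet{GLV} and \citet{MRM}, which give sufficient conditions for consistency in probability, chiefly for a parametric null. Entropy arguments of that kind would lead here to the larger width $\lambda_n^{1/6}n^{-1/3}$, which is the estimation rate on $S_n$, and to constants that must be sufficiently large. Later Bayesian work on monotonicity has set the Bayes factor aside. \citet{Sal} and \citet{CG} use the posterior probability of an enlarged null hypothesis, and obtain separation rates comparable to those of frequentist tests such as \citet{DS} and \citet{BHL}. We know of no earlier necessary condition for a theorem of the type proved by \citet{SSW}.

\section{Constrained dyadic splines}\label{sec:prior}

A bounded monotone function can be approximated to order $n^{-1/3}$ in $L_2$ by a step function with order $n^{1/3}$ steps. This suggests that $-\log I_{n1}$ must be of order $n^{1/3}$, with a constant that grows with the range of $f_0$. Linear pieces do better at each fixed $f_0$, because monotone functions are differentiable almost everywhere.

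Define a law $\Pi$ for a monotone linear spline $g$ on $[0,1]$ in three steps.
\begin{enumerate}
\item Starting from $[0,1]$, bisect each interval with probability $1/2$ and otherwise leave it, independently, in the manner of \citet{CGM}. The process stops almost surely, and a given dyadic partition into $k$ intervals has probability $2^{-(2k-1)}$.
\item Independently draw positive integers $M$ and $m$ with probabilities $2^{-M}$ and $1/\{m(m+1)\}$.
\item Choose the values of $g$ at the $k+1$ knots uniformly among the non-decreasing sequences of multiples of $1/m$ in $[-M,M]$, and interpolate linearly.
\end{enumerate}

The next result bounds the small-ball probabilities of $\Pi$. The partition in its proof is the adaptive one of \citet{BS}. That individual functions are approximated faster than their class is a familiar effect in approximation theory \citep{PP}. The maps $T_n$ will absorb the design.

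\begin{proposition}\label{prop:ball}
Let $g_0:[0,1]\to\R$ and $T_n:[0,1]\to[0,1]$ be monotone, with $\sup_u|T_n(u)-u|=o(n^{-1/3})$. Put $g_n=g_0\circ T_n$. For every $\delta>0$ there are uniformly bounded splines $\tilde g_n$ such that, for large $n$,
\[
\|\tilde g_n-g_n\|_{L_2[0,1]}\le\delta n^{-1/3},\qquad -\log\Pi(\{\tilde g_n\})=o(n^{1/3}).
\]
\end{proposition}

\begin{proof}
For a closed dyadic interval $J$, let $\ell_J$ be the linear function that agrees with $g_n$ at the ends of $J$. Call $J$ rough if $\int_J(g_n-\ell_J)^2>1/n$. We claim that there are $o(n^{1/3})$ rough intervals. Fix $R>1$, put $V=g_0(1)-g_0(0)$, and sort the intervals by their length $2^{-j}$.

There are at most $2n^{1/3}/R$ intervals with $2^j<n^{1/3}/R$.

On $J$, $|g_n-\ell_J|$ is at most the increment of $g_n$ over $J$. For a rough interval this increment must exceed $(2^j/n)^{1/2}$, so level $j$ has at most $V(n/2^j)^{1/2}$ rough intervals. The levels with $2^j>Rn^{1/3}$ contribute at most $4VR^{-1/2}n^{1/3}$ in total.

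Let $A_n$ be the union of the rough intervals at the remaining levels. Suppose that $g_0$ is differentiable at $u\in(0,1)$. Then
\[
g_n(v)=g_0(u)+g_0'(u)(v-u)+o(n^{-1/3})\quad\text{uniformly for }|v-u|\le Rn^{-1/3}.
\]
Every $J\ni u$ at these levels thus has $\int_J(g_n-\ell_J)^2=o(1/n)$, uniformly, and so $u\notin A_n$ for large $n$. By dominated convergence the Lebesgue measure of $A_n$ tends to zero. These levels contribute at most $2Rn^{1/3}$ times that measure. Letting $R\to\infty$ proves the claim.

Now start from $[0,1]$ and bisect as long as the current interval is rough. This gives $k=o(n^{1/3})$ intervals, none of them rough. The linear interpolant of $g_n$ on this partition has squared error at most $k/n=o(n^{-2/3})$. Fix a positive integer $M\ge\sup|g_0|$, take $m=\lceil2n^{1/3}/\delta\rceil$, and round the knot values down to multiples of $1/m$. The resulting monotone spline $\tilde g_n$ has the required accuracy. Its negative log-probability is
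\[
O(k+\log m)+\log\binom{2Mm+k+1}{k+1}
\le o(n^{1/3})+(k+1)\log\frac{e(2Mm+k+1)}{k+1}.
\]
This is $o(n^{1/3})$, since $m=O(n^{1/3})$ and $t\log(1/t)\to0$ as $t\to0$.
\end{proof}

We turn $\Pi$ into a prior in two ways. In both, $\sigma$ is independent of $g$ and has a positive continuous density on $(0,\infty)$. The fixed prior $\pi_1^{\rm fix}$ takes $f=g$. The prior $\pi_1^*$ works on the scale of ranks. With $F_n$ the empirical distribution function of the design, it sets $f(x_i)$ equal to the average of $g$ over $(F_n(x_i-),F_n(x_i)]$, interpolates linearly, and extends by constants. Thus $\pi_1^*$ is supported on monotone splines with knots at the $x_i$.

Let $b_n=O(n)$ and $b_n/\log n\to\infty$. Call a prior $\pi$ \emph{thick at rate $b_n$} if, for every $\delta>0$, almost surely,
\begin{equation}\label{thick}
-\log\pi\big\{\|f-f_0\|_n\le\delta(b_n/n)^{1/2},\ |\sigma-\sigma_0|\le\delta(b_n/n)^{1/2}\big\}=o(b_n).
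\end{equation}
Thickness at rate $n$ is the usual support condition. By the strong law and Fatou's lemma, it holds for any fixed prior whose support in $L_2(Q)\times(0,\infty)$ contains $(f_0,\sigma_0)$.

\begin{corollary}\label{cor:thick}
Let $f_0$ be bounded and monotone. Then $\pi_1^*$ is thick at rate $n^{1/3}$ for every $Q$. So is $\pi_1^{\rm fix}$ if $Q$ has a bounded density.
\end{corollary}

\begin{proof}
The constraint on $\sigma$ contributes $O(\log n)$ to (\ref{thick}). Write $x_i=F^{-1}(u_i)$, where $F$ is the distribution function of $Q$ and the $u_i$ are uniform. Let $g_0=f_0\circ F^{-1}$, extended to $0$ and $1$ by limits, and let $T_n$ be the empirical quantile function of the $u_i$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\sup_u|T_n(u)-u|=O\{(n^{-1}\log n)^{1/2}\}$ almost surely. The function $g_n$ equals $f_0(x_i)$ on $(F_n(x_i-),F_n(x_i)]$, so Jensen's inequality gives $\|f-f_0\|_n\le\|g-g_n\|_{L_2}$. The first claim follows from Proposition~\ref{prop:ball}.

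For the second, take $g_0=f_0$ and $T_n(u)=u$, so that $\tilde g_n$ is not random. If the density is at most $C$, then $n\|\tilde g_n-f_0\|_n^2$ is a sum of independent, bounded, non-negative terms with total mean at most $C\delta^2n^{1/3}$. By Bernstein's inequality and the Borel--Cantelli lemma it is eventually at most $2C\delta^2n^{1/3}$. Since $\delta$ is arbitrary, the claim follows.
\end{proof}

\section{Asymptotic behavior of the Bayes factor}

\subsection{General priors}

We begin with a result for an arbitrary pair of priors, which shows where the exponents come from. It rests on one bound for each marginal likelihood. The lower bound is a form of the argument of \citet{Sch}.

\begin{lemma}\label{lem:lower}
If $\pi_j$ is thick at rate $b_n$, then $\liminf b_n^{-1}\log I_{nj}\ge0$ almost surely.
\end{lemma}

\begin{proof}
With $\Delta=f-f_0$ and $t=\sigma_0^2/\sigma^2$, the log-likelihood ratio is
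\[
\frac n2(\log t-t+1)-\frac{|\Delta|^2}{2\sigma^2}-\frac{t-1}{2}(|z|^2-n)+\frac{\sigma_0}{\sigma^2}\langle z,\Delta\rangle .
\]
Take $\delta$ small enough that $\sigma\ge\sigma_0/2$ on the set in (\ref{thick}), and average over $\pi_j$ conditioned on that set. With $C$ depending only on $\sigma_0$, the first two terms are at least $-C\delta^2b_n$. The third is at most $C\delta(b_n/n)^{1/2}\big||z|^2-n\big|$ in absolute value. Given $x$, the average of the fourth is centered normal with variance at most $C\delta^2b_n$. The last two averages are therefore $O\{(b_n\log n)^{1/2}\}=o(b_n)$ almost surely. Jensen's inequality gives $\log I_{nj}\ge-C\delta^2b_n-o(b_n)$. Let $\delta\to0$.
\end{proof}

For the upper bound we only need to distinguish $f_0$ from the distant part of the sieve, which is easier than estimating within the sieve. We use a quadratic test of the kind familiar from signal detection \citep{Bar,IS}. Put
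\[
\tau_n=\min\big(n\eps_n^2,\ n^2\eps_n^5\lambda_n^{-1/2}\big).
\]

\begin{lemma}\label{lem:upper}
Suppose that $\lambda_n^{1/2}=o(n\eps_n)$. There is $c>0$, depending only on $\sigma_0$, such that the following holds for all large $n$. For every design at which (\ref{C}) holds and every monotone $f_0$,
\[
\pr\big\{I_{n2}>n^2(e^{-a_n}+3e^{-c\tau_n})\mid x\big\}\le n^{-2}+3e^{-c\tau_n}.
\]
\end{lemma}

\begin{proof}
Let $k=\lceil4\lambda_n^{1/2}/\eps_n\rceil$, so that $k\le5\lambda_n^{1/2}/\eps_n=o(n)$. Cut the ordered list of design points after every $\lceil n/k\rceil$ entries, and also wherever it passes a multiple of $1/k$. This gives at most $2k-1$ groups. Each has at most $2n/k$ members and spans an interval of length at most $1/k$, and these intervals have disjoint interiors. Let $P$ be the orthogonal projection onto the span of the group indicators and the vector $f_0$. Its rank $q$ satisfies $q\le2k\le n/2$ for large $n$.

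Let $f\in S_n$ have $d_n(f)\ge\eps_n$, and put $\Delta=f-f_0$. Then $|\Delta|^2\ge n\eps_n^2$. The squared oscillation of $f$ on a group spanning $J$ is at most $k^{-1}\int_J(f')^2$, so
\[
|(I-P)\Delta|^2=|(I-P)f|^2\le2n\lambda_n/k^2\le|\Delta|^2/8 .
\]
Set $A=P-q(n-q)^{-1}(I-P)$. This matrix has trace zero, operator norm at most one, and ${\rm tr}\,A^2\le4k$. Also $\Delta^TA\Delta\ge\frac34|\Delta|^2$. The Hanson--Wright inequality \citep{RV} gives, with an absolute constant $c_0>0$,
\begin{equation}\label{HW}
\pr(|z^TAz|\ge t)\le2\exp\{-c_0\min(t,\,t^2/k)\}.
\end{equation}
With $r=y-f_0$, define the event
\[
E=\{r^TAr\le n\eps_n^2/4,\ \ |r|^2\le2n\sigma_0^2\}.
\]
Under the truth $r=\sigma_0z$. Since $n^2\eps_n^4/k\ge\tau_n/5$ and $n\ge\tau_n$, (\ref{HW}) and a chi-squared tail bound give $\pr(E^c\mid x)\le3e^{-c\tau_n}$.

Under $(f,\sigma)$ we have $r=\Delta+\sigma z$. If $\sigma>2\sigma_0$, Anderson's inequality bounds the probability of $E$ by $\pr(\chi_n^2\le n/2)\le e^{-n/16}$. If $\sigma\le2\sigma_0$, then $E$ requires either $2\sigma z^TA\Delta\le-|\Delta|^2/4$ or $\sigma^2z^TAz\le-|\Delta|^2/4$. The first has probability at most $\exp\{-n\eps_n^2/(512\sigma_0^2)\}$, and the second is controlled by (\ref{HW}). In all cases $\pr_{f,\sigma}(E\mid x)\le3e^{-c\tau_n}$. By Fubini's theorem and (\ref{C}),
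\[
\mathrm E(I_{n2}1_E\mid x)=\int\pr_{f,\sigma}(E\mid x)\,\pi_2(df,d\sigma)\le e^{-a_n}+3e^{-c\tau_n}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:general}
\emph{(i)} Let $f_0$ be monotone, and let $\pi_2$ satisfy (\ref{C}) with $\lambda_n^{1/2}=o(n\eps_n)$. If $\pi_1$ is thick at a rate $b_n=O\{\min(a_n,\tau_n)\}$, then $\liminf b_n^{-1}\log B_{12}>0$ almost surely.

\emph{(ii)} Let $f_0$ be continuous and non-monotone, and let $Q$ have full support. If $\pi_2$ is thick at rate $n$, then $\limsup n^{-1}\log B_{12}<0$ almost surely, for every $\pi_1$.
\end{theorem}

\begin{proof}
Condition on the sequence of design points. In (i), Lemma~\ref{lem:upper} and the Borel--Cantelli lemma give $\log I_{n2}\le-c'b_n$ eventually, for some $c'>0$. Now apply Lemma~\ref{lem:lower}.

In (ii), there are intervals $J$ and $J'$, with $J$ to the left of $J'$, such that $\inf_Jf_0>\sup_{J'}f_0$. Each holds a positive limiting fraction of the design, so $d_n(f_0)\ge\delta$ eventually, for some $\delta>0$. Projecting $f_0$ onto the closed convex set of monotone vectors gives a unit vector $u$ with $\langle f-f_0,u\rangle\ge n^{1/2}\delta$ for all monotone $f$. Let
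\[
E=\{\langle y-f_0,u\rangle\le n^{1/2}\delta/2,\ \ |y-f_0|^2\le2n\sigma_0^2\}.
\]
The complement of $E$ has exponentially small probability under the truth. Treating $\sigma\le2\sigma_0$ and $\sigma>2\sigma_0$ separately as before, $E$ has probability at most $e^{-c'n}$ under every monotone $(f,\sigma)$. Thus $\mathrm E(I_{n1}1_E\mid x)\le e^{-c'n}$, and $I_{n1}\le e^{-c'n/2}$ eventually. Apply Lemma~\ref{lem:lower} to $I_{n2}$.
\end{proof}

Take $\eps_n$ constant, and $a_n$ and $b_n$ proportional to $n$. This recovers the main theorem of \citet{SSW}, with their support assumption read as thickness at rate $n$. It also allows $\lambda_n=o(n^2)$ in place of $O(n^{1/4-\delta})$, and removes the upper bound on the variances.

\subsection{Regression models: a necessary and sufficient condition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\lambda_n=o(n^{5/3})$, and consider the condition
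\begin{equation}\label{sharp}
\liminf_{n\to\infty}\frac{a_n}{n^{1/3}}>0\qquad\text{and}\qquad
\liminf_{n\to\infty}\frac{\eps_n}{\lambda_n^{1/10}n^{-1/3}}>0 .
\end{equation}

\emph{(i)} Suppose that (\ref{sharp}) holds. Let $\pi_1=\pi_1^*$, and let $\pi_2$ be any prior satisfying (\ref{C}). For every $Q$, every $\sigma_0>0$ and every bounded monotone $f_0$,
\[
\liminf_{n\to\infty} n^{-1/3}\log B_{12}>0\quad\text{almost surely}.
\]
If $Q$ has full support, then $B_{12}\to0$ almost surely for every continuous non-monotone $f_0$ at which $\pi_2$ is thick at rate $n$.

\emph{(ii)} Suppose that (\ref{sharp}) fails. Let $Q$ be uniform, $\sigma_0=1$, and let $\pi_1$ be any prior. There are a continuously differentiable $f_0$ with $1/32\le f_0'\le1/8$, and a prior $\pi_2$ on $S_n\cap\mathcal F_2$ satisfying (\ref{C}), for which
\[
\liminf_{n\to\infty}B_{12}=0\quad\text{almost surely}.
\]
\end{theorem}

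Part (i) follows from what has been proved. Write $\eps_n=\gamma_n\lambda_n^{1/10}n^{-1/3}$, with $\liminf\gamma_n>0$. Then
\begin{equation}\label{tau}
\tau_n\ge\min(\gamma_n^2,\gamma_n^5)\,n^{1/3},\qquad
\frac{\lambda_n^{1/2}}{n\eps_n}=\frac{\lambda_n^{2/5}}{\gamma_nn^{2/3}}\to0 .
\end{equation}
By Corollary~\ref{cor:thick}, Theorem~\ref{thm:general} applies with $b_n=n^{1/3}$. Part (ii) is proved in Appendix~\ref{app:A}.

We now describe what the conditions mean for the choice of priors. Part (i) remains true if $\pi_1^*$ is only a component of $\pi_1$, with any fixed positive weight. No lower bound is placed on the two limits in (\ref{sharp}), so nothing has to be calibrated to the range of $f_0$ or to $\sigma_0$. A fixed prior can satisfy the condition of \citet{SSW} only by giving zero mass to a uniform neighborhood of $\mathcal F_1$. Under (\ref{sharp}) it can have full support, as the next result shows. Let $d(f)$ be the distance from $f$ to $\mathcal F_1$ in $L_2[0,1]$.

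\begin{corollary}\label{cor:fixed}
Let $Q$ have a density bounded away from zero and infinity. Let $\pi_1=\pi_1^{\rm fix}$, and let $\pi_2$ be a fixed prior on absolutely continuous non-monotone functions such that, for some $c,C>0$ and all $\lambda,\eps>0$,
\[
\pi_2\Big\{\int(f')^2>\lambda\Big\}\le Ce^{-c\lambda},\qquad
\pi_2\{d(f)<\eps\}\le C\exp(-c\eps^{-10/9}).
\]
Then $B_{12}\to\infty$ almost surely for every bounded monotone $f_0$. Also $B_{12}\to0$ almost surely for every bounded continuous non-monotone $f_0$ such that $(f_0,\sigma_0)$ is in the support of $\pi_2$ in $L_2\times(0,\infty)$.
\end{corollary}

\begin{proof}
Take $\lambda_n=n^{1/3}$ and, for large $n$, $\eps_n=\lambda_n^{1/10}n^{-1/3}=n^{-3/10}$. Divide $(0,1)$ into $k=\lceil n^{1/2}\rceil$ equal bins. For some $c_1>0$, almost surely, every bin eventually holds at least $c_1n/k$ design points. Given $f\in S_n$ and a monotone $g$, let $\bar f$ and $\bar g$ be the step functions formed by averaging over the design points in each bin. Then $\bar g$ is monotone, $\|\bar f-\bar g\|_{L_2}^2\le\|f-g\|_n^2/c_1$, and $\|f-\bar f\|_{L_2}^2\le\lambda_n/k^2$. Hence
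\[
d(f)\le c_1^{-1/2}d_n(f)+n^{-1/3}\qquad(f\in S_n).
\]
So (\ref{C}) holds with $a_n$ a positive multiple of $n^{1/3}$. Apply (\ref{tau}), Corollary~\ref{cor:thick} and Theorem~\ref{thm:general}.
\end{proof}

For an example, start from the smoothing-spline prior, in which $f'-f'(0)$ is a Wiener process and $f(0)$ and $f'(0)$ are independent normal variables. Reweight it by $\exp\{-d(f)^{-10/9}\}$, in the style of the inverse-moment priors of \citet{JR}, and give $\sigma$ an independent positive density. The first bound in the corollary holds by Fernique's theorem, and the second by construction. The resulting Bayes factor is consistent at every bounded continuous $f_0$, and neither prior is truncated or depends on the sample.

\subsection{Uniform consistency and the critical constant}

In Theorem~\ref{thm:main}, any positive multiple of $n^{1/3}$ will do for $a_n$. A critical multiple appears when consistency is required uniformly over the class $\mathcal F_1(V)$ of monotone functions with values in $[0,V]$. Let
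\[
\Theta(n,v)=\{\theta\in\R^n:0\le\theta_1\le\dots\le\theta_n\le v\}.
\]
Let $K(n,v)$ be the supremum, over distributions of $\theta$ on $\Theta(n,v)$, of the mutual information between $\theta$ and $\theta+z$, where $z$ is an independent standard normal vector. Define the absolute constant
\[
\kappa=\sup_{n\ge1,\ v>0}\frac{K(n,v)}{(nv^2)^{1/3}} .
\]
Lemma~\ref{lem:kappa} shows that $0.23<\kappa\le3/2$.

\begin{theorem}\label{thm:uniform}
Condition on distinct design points whose empirical distribution tends to the uniform one. Suppose that $\lambda_n=o(n^{5/3})$, $\eps_n/(\lambda_n^{1/10}n^{-1/3})\to\infty$, and $a_n/n^{1/3}\to a<\infty$. For $V,\sigma_0>0$ put $a^*=\kappa(V/\sigma_0)^{2/3}$.

\emph{(i)} There is a prior $\pi_1$, depending only on $n$ and the design, such that for all $V,\sigma_0,\delta>0$ and every $\pi_2$ satisfying (\ref{C}),
\[
\sup_{f_0\in\mathcal F_1(V)}\pr_{f_0,\sigma_0}\{\log B_{12}\le(a-a^*-\delta)n^{1/3}\}=O(n^{-2}).
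\]

\emph{(ii)} For every $\pi_1$ and all $V,\sigma_0,\delta>0$, there is a $\pi_2$ satisfying (\ref{C}) with
\[
\sup_{f_0\in\mathcal F_1(V)}\pr_{f_0,\sigma_0}\{\log B_{12}\le(a-a^*+\delta)n^{1/3}\}\to1 .
\]
\end{theorem}

Thus a bound $\rho^{n^{1/3}}$ in (\ref{C}) can guarantee uniform consistency over $\mathcal F_1(V)$ when $\rho<e^{-a^*}$, and cannot when $\rho>e^{-a^*}$. The proof is in Appendix~\ref{app:B}.

\section{Discussion}

Flat functions are often regarded as the hardest case for a test of monotonicity. The failure in Theorem~\ref{thm:main}(ii) occurs at a function whose derivative is bounded away from zero, and it has a different cause. Every monotone prior must pay nearly $n^{1/3}$ in log marginal likelihood to learn the fine detail of some such function. An alternative prior that happens to contain this detail pays only the penalty imposed by (\ref{C}).

The necessity statements concern guarantees that hold for all alternative priors satisfying (\ref{C}), which is the form taken by the theorem of \citet{SSW}. They do not say that every pair of priors violating (\ref{sharp}) is inconsistent. Two questions remain. We have a variational formula and bounds for $\kappa$, but no closed form. For $\lambda_n$ between $n^{5/3}$ and $n^2$, Theorem~\ref{thm:general} gives a sufficient width, but we have no matching converse.

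\appendix

\section{Proof of Theorem \ref{thm:main}(ii)}\label{app:A}

\subsection{A preliminary lemma}

In this appendix $Q$ is uniform and $\sigma_0=1$. The sequences $(x_i)$ and $(z_i)$ live on one probability space for all $f_0$. The lemma shows that the $o(n^{1/3})$ of Section~\ref{sec:prior} cannot be replaced by any specified smaller order.

\begin{lemma}\label{lem:hard}
Let $\mathcal N$ be an infinite set of positive integers, and let $0\le\beta_n=o(n^{1/3})$ along $\mathcal N$. For every $\pi_1$ there are $n_1<n_2<\cdots$ in $\mathcal N$, and a continuously differentiable $f_0$ with $1/32\le f_0'\le1/8$, such that almost surely $I_{n_l1}\le\exp(-\beta_{n_l}-l)$ for all large $l$.
\end{lemma}

\begin{proof}
Let $\phi(u)=\sin^2(\pi u)/\pi$ on $[0,1]$ and zero elsewhere, so that $|\phi'|\le1$. Put $\eta_l=2^{-l-5}$ and $k_l=\lfloor(n_l\eta_l^2\int\phi^2/4)^{1/3}\rfloor$. Choose $n_l\in\mathcal N$ increasing and so large that $k_l/6\ge\beta_{n_l}+l$. For $0\le i<k_l$, let $\phi_{li}(x)=\eta_lk_l^{-1}\phi(k_lx-i)$. Then $n_l\int\phi_{li}^2\ge4$. With independent uniform signs $\xi_{li}$, set
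\[
f_\xi(x)=\frac{x}{16}+\sum_{l\ge1}\sum_{0\le i<k_l}\xi_{li}\phi_{li}(x).
\]
The differentiated series converges uniformly and is bounded by $\sum\eta_l=1/32$. So every $f_\xi$ has the stated regularity.

Fix $l$ and write $n=n_l$, $k=k_l$. Condition on $x$ and on the signs at all other levels. Let $p_\xi$ be the density of $y$ under $f_\xi$, and $m_1$ its marginal density under $\pi_1$. Let $\xi'$ be obtained by redrawing the signs at level $l$. By the Cauchy--Schwarz inequality,
\[
\Big\{\mathrm E_\xi\int(m_1p_\xi)^{1/2}\Big\}^2\le\mathrm E_{\xi,\xi'}\int(p_\xi p_{\xi'})^{1/2}
=\mathrm E_D\exp\Big\{-\frac12\sum_{j=1}^n\sum_{i\in D}\phi_{li}(x_j)^2\Big\},
\]
where $D$ is the uniformly random set of indices at which the signs differ. Now average over $x$, using $e^{-t/2}\le1-t/4$ on $[0,1]$. The right side then has mean at most
\[
\mathrm E_De^{-\#D}=\{(1+e^{-1})/2\}^k\le e^{-k/3}.
\]
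Thus, when $f_0=f_\xi$, the mean of $I_{n1}^{1/2}$ over $(\xi,x,z)$ is at most $e^{-k/6}$. By Markov's inequality,
\[
\pr(I_{n_l1}>e^{-k_l/6})\le e^{-k_l/12}\le e^{-l/2}.
\]
The Borel--Cantelli lemma and Fubini's theorem give the conclusion for almost every $\xi$.
\end{proof}

\subsection{Proof of the theorem}

It suffices to find $\mathcal N$ and $\beta_n=o(n^{1/3})$, not depending on $f_0$, with the following property. For each continuously differentiable $f_0$ with $0\le f_0'\le1/8$, some $\pi_2$ on $S_n\cap\mathcal F_2$ satisfies (\ref{C}) and
\begin{equation}\label{goal}
I_{n2}\ge e^{-\beta_n}\quad\text{almost surely for all large }n\in\mathcal N .
\end{equation}
Indeed, at the function given by Lemma~\ref{lem:hard} we then have $B_{12}\le e^{-l}$ at sample size $n_l$, for all large $l$.

All the priors below set $\sigma=1$. Let $f_-(x)=-x$, which lies in $S_n$. The closest monotone vector to $f_-$ is constant, so $d_n(f_-)\to12^{-1/2}>\eps_n$ almost surely. The point mass at $f_-$ therefore satisfies (\ref{C}). We use it whenever $\pi_2$ is not otherwise specified. Since (\ref{sharp}) fails, one of two cases holds along an infinite set $\mathcal N$.

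\paragraph{The mass is too large: $a_n=o(n^{1/3})$.}
Let $f_n$ be the continuous function that equals $f_0$ up to $\max_ix_i$ and has slope $-1$ afterwards. It lies in $S_n\cap\mathcal F_2$ and has the same likelihood as $f_0$. Give it mass $e^{-a_n}$, and give the rest to $f_-$. Then (\ref{C}) holds, and so does (\ref{goal}) with $\beta_n=a_n$.

\paragraph{The width is too small: $\eps_n=o(\lambda_n^{1/10}n^{-1/3})$.}
We use a mixture over random signs, as in lower bounds for signal detection \citep{IS}. All limits are along $\mathcal N$. Put
\[
k=\lceil\lambda_n^{2/5}n^{1/3}/\gamma_n\rceil,\qquad s=\lambda_n^{1/2}/2,\qquad h=s/k,
\]
where $\gamma_n\to0$ so slowly that $k=o(n)$ and $\eps_n=o(h)$. This is possible because $\lambda_n=o(n^{5/3})$ and $h\sim\gamma_n\lambda_n^{1/10}n^{-1/3}/2$. Let $\Lambda(u)=\max\{0,\min(u,1-u)\}$, and define
\[
g_\zeta(x)=f_0(x)+h\sum_{0\le i<k}\zeta_i\Lambda(kx-i),\qquad\zeta\in\{-1,1\}^k .
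\]
Since $|g_\zeta'|\le s+1/8\le\lambda_n^{1/2}$, each $g_\zeta$ lies in $S_n$.

We first check that $g_\zeta$ is far from monotone. Its slope is at most $-s/2$ on one half of each cell $[i/k,(i+1)/k]$. If $x$ lies in the first third of that half and $x'$ in the last third, then $g_\zeta(x)-g_\zeta(x')\ge h/12$. For any monotone $g$, the values of $(g_\zeta-g)^2$ at $x$ and $x'$ then sum to at least $h^2/288$.

Let $N_j$ be the numbers of design points in the $6k$ equal subintervals of $(0,1)$. For every $\zeta$, at least $n/6-\sum_j|N_j-n/(6k)|$ disjoint pairs of this kind can be formed. The subtracted sum has mean at most $(6kn)^{1/2}=o(n)$. So on an event $G_n$ that depends only on $x$ and has probability tending to one,
\[
d_n(g_\zeta)^2\ge\frac{h^2}{7\cdot288}\ge\eps_n^2\qquad\text{for all }\zeta .
\]
On $G_n$, let $\pi_2$ be uniform on the $g_\zeta$. The left side of (\ref{C}) is then zero.

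On $G_n$ we have $I_{n2}=L_n$, where
\[
L_n=\prod_{i}e^{-v_i/2}\cosh W_i,\qquad W_i=h\sum_j\Lambda(kx_j-i)z_j,\qquad v_i=h^2\sum_j\Lambda(kx_j-i)^2 .
\]
The variable $L_n$ does not involve $f_0$. Given $x$, $W_i$ is $N(0,v_i)$, and $v_i$ is at most $h^2$ times the number of design points in cell $i$. Since $\log\cosh t\ge t^2/2-t^4/12$ and $k\le n$,
\[
\mathrm E\log L_n\ge-\frac14\sum_i\mathrm Ev_i^2\ge-\frac{n^2h^4}{2k}\ge-\gamma_n^5n^{1/3}.
\]
As $\mathrm EL_n=1$, it follows that $\mathrm E|\log L_n|\le2+\gamma_n^5n^{1/3}=o(n^{1/3})$. Hence there is $\beta_n=o(n^{1/3})$ with $\pr(L_n<e^{-\beta_n})\to0$. Replace $\mathcal N$ by an infinite subset along which these probabilities and $\pr(G_n^c)$ are summable. The Borel--Cantelli lemma gives (\ref{goal}). \qed

\section{Proof of Theorem \ref{thm:uniform}}\label{app:B}

\subsection{Notation and two lemmas}

Let $p_\theta$ be the $N(\theta,I)$ density on $\R^n$. We use the redundancy--capacity theorem \citep{Hau} for the compact set $\Theta(n,v)$. It says that the supremum defining $K(n,v)$ is attained by some distribution $\mu_{n,v}$, and that the mixture $m_{n,v}=\int p_\theta\,d\mu_{n,v}$ satisfies
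\begin{equation}\label{cap}
D(\theta):=\int p_\theta\log(p_\theta/m_{n,v})\le K(n,v)\qquad\text{for all }\theta\in\Theta(n,v).
\end{equation}
Since $\int D\,d\mu_{n,v}=K(n,v)$, equality holds for $\mu_{n,v}$-almost every $\theta$.

\begin{lemma}\label{lem:kappa}
We have $0.23<\kappa\le3/2$. For each $v>0$, $K(n,v)/(nv^2)^{1/3}\to\kappa$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Take $n=1$ and $\theta$ uniform on $\{0,4\}$. Fano's inequality gives $K(1,4)\ge\log2-H\{\Phi(-2)\}>0.584$, where $H$ is the binary entropy. So $\kappa>0.23$.

For the upper bound we use the link between coding and intrinsic volumes $V_j$ developed by \citet{Mou}. The mutual information is at most the average Kullback--Leibler divergence from $p_\theta$ to any fixed density. Choosing the density proportional to $\sup_\theta p_\theta$ gives
\[
e^{K(n,v)}\le\int\sup_{\theta\in\Theta(n,v)}p_\theta(y)\,dy=\sum_{j\ge0}(2\pi)^{-j/2}V_j\{\Theta(n,v)\}.
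\]
The equality is the formula $\int\exp\{-\pi\,{\rm dist}(y,C)^2\}\,dy=\sum_jV_j(C)$ for convex bodies $C$ \citep{Had}. Put $L=vn^{1/2}$. The set $\Theta(n,v)$ is isometric to a subset of $L$ times the closed convex hull of $\{1_{[0,t]}:0\le t\le1\}$ in $L_2[0,1]$. The $j$th intrinsic volume of that hull is $\pi^{j/2}/\{j!\,\Gamma(j/2+1)\}$ \citep{GV}. Since $\Gamma(j/2+1)\ge s^{j/2}e^{-s}$ for every $s>0$,
\[
e^{K(n,v)}\le\sum_{j\ge0}\frac{(L/\sqrt2)^j}{j!\,\Gamma(j/2+1)}\le\exp\{s+L(2s)^{-1/2}\}.
\]
Taking $s=L^{2/3}/2$ gives $\kappa\le3/2$.

For the limit, fix $n_0$, $v_0$ and $0<\delta<1$. Let
\[
l=\big\lfloor(1-\delta)\{nv^2/(n_0v_0^2)\}^{1/3}\big\rfloor,\qquad k=\lceil(lv_0/v)^2\rceil ,
\]
so that $lkn_0\le n$ for large $n$. Concatenate $l$ independent draws from $\mu_{n_0,v_0}$, adding $(j-1)v_0$ to the $j$th. Repeat each coordinate $k$ times, divide by $k^{1/2}$, and pad to length $n$ with the value $v$. The result lies in $\Theta(n,v)$. By independence and the sufficiency of block averages, its mutual information is $lK(n_0,v_0)$. Therefore
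\[
\liminf_{n\to\infty}\frac{K(n,v)}{(nv^2)^{1/3}}\ge(1-\delta)\frac{K(n_0,v_0)}{(n_0v_0^2)^{1/3}} .
\]
Take the supremum over $n_0$, $v_0$ and $\delta$. The reverse inequality holds by the definition of $\kappa$.
\end{proof}

\begin{lemma}\label{lem:conc}
Fix $v,\delta>0$. For all large $n$ and all $\theta\in\Theta(n,v)$, if $y\sim p_\theta$ then
\[
\pr\Big\{\Big|\log\frac{m_{n,v}(y)}{p_\theta(y)}+D(\theta)\Big|>\delta n^{1/3}\Big\}\le n^{-2}.
\]
\end{lemma}

\begin{proof}
With $z=y-\theta$, the logarithm equals
\[
F(z)=\log\int\exp\{\langle\theta'-\theta,z\rangle-|\theta'-\theta|^2/2\}\,\mu_{n,v}(d\theta').
\]
Its mean is $-D(\theta)$, which is $O(n^{1/3})$ by (\ref{cap}) and Lemma~\ref{lem:kappa}. Let $W=\max_j|\sum_{i\ge j}z_i|$, so that $\mathrm EW\le2n^{1/2}$ by Doob's inequality. Summation by parts gives $|\langle\theta'-\theta,z\rangle|\le2vW$, and hence $|F(z)-F(0)|\le2vW$. Put $r=n^{3/10}$. Taking expectations shows that $-r^2/8\le F(0)\le0$ for large $n$.

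Define $F_r$ like $F$, with the integral restricted to $|\theta'-\theta|\le r$. Let $G=\max(F_r,-r^2/4)$, which is an $r$-Lipschitz function of $z$. Consider the event $2vW\le r^2/8$. On it $F\ge-r^2/4$, and the omitted part of the integral is at most $e^{-r^2/4}$. So $G\le F\le G+\log2$ there. The complementary event has probability at most $2n\exp\{-n^{1/5}/(512v^2)\}$, and $|F|$ and $|G|$ never exceed $r^2+2vW$. Thus $\mathrm EF-\mathrm EG=O(1)$. Gaussian concentration gives
\[
\pr(|G-\mathrm EG|>\delta n^{1/3}/2)\le2\exp(-\delta^2n^{1/15}/8).
\]
All these bounds are uniform in $\theta$, and the lemma follows.
\end{proof}

\subsection{Proof of the theorem}

Number the design points in increasing order.

\paragraph{Part (i).}
Define $\pi_1$ as follows. Draw $v$ from a distribution that charges every positive rational, $\sigma$ from a positive continuous density, and $\theta$ from $\mu_{n,v}$. Set $f(x_i)=\sigma\theta_i$ and interpolate linearly.

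Fix a rational $v\ge V/\sigma_0$ with $\kappa v^{2/3}\le a^*+\delta/4$. For $f_0\in\mathcal F_1(V)$, the vector $\theta_0=f_0/\sigma_0$ lies in $\Theta(n,v)$. Outside an event of exponentially small probability, $|y|^2\le Cn$ with $C$ depending only on $V$ and $\sigma_0$. The derivative of $-n\log\sigma-|y/\sigma-\theta|^2/2$ with respect to $\sigma$ is then $O(n)$, uniformly over $\theta\in\Theta(n,v)$ and $|\sigma-\sigma_0|\le1/n$. Hence, for some $c'>0$,
\[
I_{n1}\ge\frac{c'}{n}\,\frac{m_{n,v}(y/\sigma_0)}{p_{\theta_0}(y/\sigma_0)} .
\]
By (\ref{cap}) and Lemma~\ref{lem:conc}, $\log I_{n1}>-(a^*+\delta/2)n^{1/3}$ with probability $1-O(n^{-2})$. By (\ref{tau}), $\tau_n/n^{1/3}\to\infty$. So Lemma~\ref{lem:upper} gives $\log I_{n2}\le-(a-\delta/2)n^{1/3}$ with probability $1-O(n^{-2})$. Both bounds are uniform in $f_0$, and part (i) follows.

\paragraph{Part (ii).}
Let $v=V/\sigma_0$, and let $m_1$ be the marginal density of $w=y/\sigma_0$ under $\pi_1$. Draw $\theta\sim\mu_{n,v}$ and $w\sim p_\theta$. Then $w$ has density $m_{n,v}$, so $m_1(w)\le n\,m_{n,v}(w)$ with probability at least $1-1/n$. By the equality case of (\ref{cap}) and Lemmas~\ref{lem:kappa} and~\ref{lem:conc},
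\[
\log\{m_1(w)/p_\theta(w)\}\le-(a^*-\delta/2)n^{1/3}
\]
with probability tending to one. The same is therefore true at some non-random sequence $\theta^{(n)}\in\Theta(n,v)$.

Let $f_{0,n}\in\mathcal F_1(V)$ interpolate $\sigma_0\theta^{(n)}$, and let $f_n$ be a non-monotone function with the same values at the design points. Let $\pi_2$ put mass $e^{-a_n}$ on $(f_n,\sigma_0)$ and the rest on $(f_-,\sigma_0)$, where $f_-(x)=-x$. As in Appendix~\ref{app:A}, this prior satisfies (\ref{C}). When $f_0=f_{0,n}$ we have $I_{n2}\ge e^{-a_n}$, and so $\log B_{12}\le(a-a^*+\delta)n^{1/3}$ with probability tending to one. \qed

\begin{thebibliography}{99}\small

\bibitem[Baraud(2002)]{Bar} Y.~Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8:577--606, 2002.

\bibitem[Baraud et~al.(2005)]{BHL} Y.~Baraud, S.~Huet and B.~Laurent. Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function. \emph{Ann. Statist.}, 33:214--257, 2005.

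\bibitem[Barron and Hengartner(1998)]{BH} A.~Barron and N.~Hengartner. Information theory and superefficiency. \emph{Ann. Statist.}, 26:1800--1825, 1998.

\bibitem[Birman and Solomjak(1967)]{BS} M.~S. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR Sb.}, 2:295--317, 1967.

\bibitem[Brown et~al.(1997)]{BLZ} L.~D. Brown, M.~G. Low and L.~H. Zhao. Superefficiency in nonparametric function estimation. \emph{Ann. Statist.}, 25:2607--2625, 1997.

\bibitem[Chakraborty and Ghosal(2021)]{CG} M.~Chakraborty and S.~Ghosal. Convergence rates for Bayesian estimation and testing in monotone regression. \emph{Electron. J. Statist.}, 15, 2021. arXiv:2008.01244.

\bibitem[Chipman et~al.(1998)]{CGM} H.~A. Chipman, E.~I. George and R.~E. McCulloch. Bayesian CART model search. \emph{J. Amer. Statist. Assoc.}, 93:935--948, 1998.

\bibitem[D\"umbgen and Spokoiny(2001)]{DS} L.~D\"umbgen and V.~G. Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.}, 29:124--152, 2001.

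\bibitem[Gao and Vitale(2001)]{GV} F.~Gao and R.~A. Vitale. Intrinsic volumes of the Brownian motion body. \emph{Discrete Comput. Geom.}, 26:41--50, 2001.

\bibitem[Ghosal et~al.(2008)]{GLV} S.~Ghosal, J.~Lember and A.~van der Vaart. Nonparametric Bayesian model selection and averaging. \emph{Electron. J. Statist.}, 2:63--89, 2008.

\bibitem[Hadwiger(1975)]{Had} H.~Hadwiger. Das Wills'sche Funktional. \emph{Monatsh. Math.}, 79:213--221, 1975.

\bibitem[Haussler(1997)]{Hau} D.~Haussler. A general minimax result for relative entropy. \emph{IEEE Trans. Inform. Theory}, 43:1276--1280, 1997.

\bibitem[Ingster and Suslina(2003)]{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Johnson and Rossell(2010)]{JR} V.~E. Johnson and D.~Rossell. On the use of non-local prior densities in Bayesian hypothesis tests. \emph{J. R. Statist. Soc. B}, 72:143--170, 2010.

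\bibitem[McVinish et~al.(2009)]{MRM} R.~McVinish, J.~Rousseau and K.~Mengersen. Bayesian goodness of fit testing with mixtures of triangular distributions. \emph{Scand. J. Statist.}, 36:337--354, 2009.

\bibitem[Mourtada(2023)]{Mou} J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

\bibitem[Petrushev and Popov(1987)]{PP} P.~P. Petrushev and V.~A. Popov. \emph{Rational Approximation of Real Functions}. Cambridge University Press, 1987.

\bibitem[Rudelson and Vershynin(2013)]{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18(82):1--9, 2013.

\bibitem[Salomond(2018)]{Sal} J.-B. Salomond. Testing un-separated hypotheses by estimating a distance. \emph{Bayesian Anal.}, 13:461--484, 2018.

\bibitem[Schwartz(1965)]{Sch} L.~Schwartz. On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete}, 4:10--26, 1965.

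\bibitem[Scott et~al.(2015)]{SSW} J.~G. Scott, T.~S. Shively and S.~G. Walker. Nonparametric Bayesian testing for monotonicity. \emph{Biometrika}, 102:617--630, 2015. We refer to Section 4.2 of the April 2014 version, arXiv:1304.3378.

\end{thebibliography}

\end{document}
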